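\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,dsfont,booktabs,geometry}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand*{\QEDA}{\hfill\ensuremath{\square}}
\newcommand{\ind}{\mathds{1}}
\renewcommand{\hat}{\widehat}

\begin{document}
\title{Sharp Bounds on the Error of Robust Standard Errors\\ in Regressions Involving Ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Eicker--White standard errors are inconsistent when the outcome or the regressor has been transformed into ranks. We determine exactly how much this can distort a significance test. Suppose that ties receive mid-ranks and that the controls are correctly specified, as any full set of group dummies is. When the coefficient is zero, the correct standard error is at most $2+\sqrt2$ times the Eicker--White standard error if one variable is ranked, and at most $3+2\sqrt2$ times if both are. Neither constant can be improved, and both persist in finite samples with arbitrarily many fixed effects. No finite constant exists if ties receive the largest or the smallest rank. Nor does one exist if the coefficient is unrestricted, which answers a question of Chetverikov and Wilhelm in the negative. The constants come from the Hardy--Littlewood maximal inequality.
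\end{abstract}

\section{Introduction}

Economists often replace incomes, test scores and similar variables by their ranks and then run OLS. \citet{CW}, henceforth CW, find this practice in 62 articles in four leading journals. They show that the conventional standard errors are inconsistent, because the ranks are themselves estimated, and they derive the correct ones. Their formulas require the microdata, which in this literature are often confidential. A reader who has only a regression table would like to know what it still establishes. Can ranking turn a zero coefficient into an arbitrarily large robust $t$-statistic, or is there a value above which a reported result is safe?

CW take up this kind of question for the rank-rank regression with continuous variables and no controls. They prove that the homoskedastic variance is at least an unspecified constant times the correct one. They leave the Eicker--White (EW) variance open, expecting the same to be true of it. They also leave open how ties should be ranked.

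In this paper, we answer the reader's question for rank-rank, rank-level and level-rank regressions, allowing for controls and ties. We first show that the bound CW expected is false. We then show that a bound does hold where a significance test needs it, at a zero coefficient, and we find the best constant. With mid-ranks and correctly specified controls, the correct standard error exceeds the EW standard error by a factor of at most
\[
2+\sqrt2\quad\text{if one variable is ranked},\qquad 3+2\sqrt2\quad\text{if both are ranked}.
\]
These factors do not depend on the distribution or on the number of controls. Hence the smallest critical values that make the robust $t$-test valid at the 5\% level are approximately $6.69$ and $11.42$. The same factors appear in an inequality that holds in every data set, and in a bound on the exact sampling variance. The latter gives a valid test when the number of fixed effects is proportional to the sample size, a case outside the theory in CW.

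The treatment of ties turns out to be decisive. CW index it by $\omega\in[0,1]$, where $0$, $1/2$ and $1$ give the smallest rank, the mid-rank and the largest rank. With one ranked variable and no controls, we show that the worst-case factor is exactly
\[
2+\frac{1}{2\sqrt{\omega(1-\omega)}}.
\]
It is minimized only by mid-ranks. It is infinite when ranks are defined by the empirical distribution function.

The main idea is a duality. When the correction for estimated ranks is paired with a test function, the result is the usual OLS score multiplied by an average of that test function. The average is taken between an observation's rank and its fitted rank. Whatever the controls are, such averages are dominated by the uncentered Hardy--Littlewood maximal function, whose norm on $L^2(\mathbb R)$ was shown to be $1+\sqrt2$ by \citet{GMS}. From them we take the use of the one-sided identities of \citet{Riesz} and the extremal profile $|t|^{-1/2}$. What we add is the link to rank regressions, a version of the inequality for tied ranks, and a regression in which the corrections for both ranks are extremal at the same time.

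Our paper is related to the literature on rank statistics outside the hypothesis of exchangeability, which goes back to \citet{Hoeffding}. \citet{BK} bound the variance of the Mann--Whitney statistic, and \citet{Pratt} studies the level of two-sample rank tests under unequal dispersions. \citet{Hajek} gives a universal bound on the variance of a linear rank statistic. His bound involves the largest regression weight and the total variation of the scores, so it does not shrink when controls explain the ranks, as the EW variance does. \citet{Akritas} examines when the rank transform is valid in two-factor designs. \citet{GS} give dependence conditions under which estimating the marginals lowers the variance of copula estimators. More recently, \citet{WFW} carry the tie parameter $\omega$ over to conditional rank-rank regressions, and \citet{Tsyawo} develops limit theory that covers rank correlations in clustered data. We are not aware of an earlier universal comparison with the EW variance.

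\section{Motivation}\label{sec:motivation}

\subsection{Regressions Involving Ranks}

Fix $\omega\in[0,1]$ and let $I(u,v):=\omega\ind\{u\le v\}+(1-\omega)\ind\{u<v\}$. The population rank function of $Y$ is $R_Y(y):=E[I(Y,y)]$, and the sample rank of $Y_i$ is $n^{-1}\sum_{j}I(Y_j,Y_i)+(1-\omega)/n$. The same definitions apply to $X$.

Let $d_Y=1$ and $Y^*=R_Y(Y)$ if the outcome is ranked, and let $d_Y=0$ and $Y^*=Y$ otherwise. Define $d_X$ and $X^*$ likewise. The number of ranked variables is $k:=d_X+d_Y\in\{1,2\}$. Given controls $W$, let $e$ and $\nu$ be the residuals from the linear projections of $Y^*$ and $X^*$ on $W$. The coefficient on $X^*$ in the regression of $Y^*$ on $(X^*,W)$, and the error in that regression, are
\[
\rho:=E[e\nu]/E[\nu^2],\qquad \varepsilon:=e-\rho\nu .
\]
The OLS estimator $\hat\rho$ is computed from an i.i.d.\ sample, with sample ranks in place of population ranks. We maintain the regularity conditions of CW.

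\begin{assumption}\label{as:reg}
$X^*$, $Y^*$ and $W$ have finite fourth moments, $E[WW']$ is non-singular, the span of $W$ contains the constants, and $E[\nu^2]>0$.
\end{assumption}

For a random variable $Z$, write $\|Z\|:=E[Z^2]^{1/2}$ and
\[
H_Y[Z]:=h(Y),\qquad\text{where } h(y):=E[Z\,I(y,Y)].
\]
Define $H_X[Z]$ analogously. Theorems 1, 3 and 4 in CW, with the variance formulas given there and in their appendix, state that $\sqrt n(\hat\rho-\rho)\to_D N(0,\sigma^2)$, where
\begin{equation}\label{eq:psi}
\sigma^2=\frac{Var(\psi)}{E[\nu^2]^2},\qquad
\psi:=\varepsilon\nu+d_YH_Y[\nu]+d_XH_X[\varepsilon-\rho\nu].
\end{equation}
Since $E[W\nu]=E[W\varepsilon]=0$, our $\psi$ is their $h_1+h_2+h_3$ up to an additive constant. Since $E[H_Y[Z]]=E[ZR_Y(Y)]$, it has mean zero if $\rho=0$ or $k=2$.

The EW estimator $\hat\sigma_{EW}^2$ accounts only for the first term of $\psi$. By the Glivenko--Cantelli theorem and the law of large numbers, it converges in probability to
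\[
\sigma_{EW}^2:=E[\varepsilon^2\nu^2]/E[\nu^2]^2 .
\]
We write $t_{EW}:=\sqrt n\hat\rho/\hat\sigma_{EW}$ for the robust $t$-statistic.

\subsection{No Bound Holds for All Values of the Slope}

In a footnote to the discussion of their Lemma 3, CW raise the question whether $\sigma_{EW}^2/\sigma^2$ is bounded away from zero in the simplest rank-rank regression. It is not.

\begin{lemma}\label{lem:false}
Let $k=2$ and $W=1$. For all small $\delta>0$, there is a distribution with continuous marginals such that $\sigma^2\ge2\delta$ and $\sigma_{EW}^2=O(\delta^2)$. On the other hand, there is a constant $C$ such that $\sigma^2\le C\sigma_{EW}$ for all distributions with continuous marginals.
\end{lemma}

Thus $\sigma_{EW}$ can be of the order of $\sigma^2$ as both tend to zero, but not of smaller order. In the example, children keep their parents' ordering, except that a few children of median parents rise to the top. These observations have almost no leverage, so the EW formula ignores them. However, each of them changes the ranks of half of the sample.

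The slope in this example is close to one. The size of a significance test depends only on distributions with $\rho=0$, and for these the answer is different.

\section{A Sharp Bound for Significance Tests}

\subsection{Main Result}

We require that the controls be correctly specified in the following sense.

\begin{assumption}\label{as:lin}
$E[\nu\mid W]=0$ and $E[e\mid W]=0$.
\end{assumption}

This holds automatically if $W$ is a constant or a full set of group dummies. It places no restriction on the dependence between $X$ and $Y$ given $W$. Let $K:=E[\nu^4]/E[\nu^2]^2$ and
\[
c_k:=1+k(1+\sqrt2),\qquad\text{so that}\quad c_1=2+\sqrt2,\quad c_2=3+2\sqrt2 .
\]

\begin{theorem}\label{thm:main}
Consider a rank-rank, rank-level or level-rank regression. Let $\mathcal P$ be the class of distributions, with $W$ of any finite dimension, that satisfy Assumptions \ref{as:reg} and \ref{as:lin}. If $\omega\ne1/2$, require also that the ranked variables be continuously distributed.
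\begin{enumerate}
\item[(i)] For every distribution in $\mathcal P$,
\begin{equation}\label{eq:main}
\sigma\le c_k\,\sigma_{EW}+(c_k-1)\,|\rho|\sqrt K .
\end{equation}
\item[(ii)] Let $\mathcal P_0$ consist of the distributions in $\mathcal P$ with $\rho=0$ and $\sigma_{EW}>0$. Then
\[
\sup_{\mathcal P_0}\ \sigma/\sigma_{EW}=c_k .
\]
The supremum is the same if $X$ and $Y$ are required to be bounded and continuously distributed and $W$ to be a set of group dummies.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:main}. On $\mathcal P_0$ we have $t_{EW}\to_D N(0,\sigma^2/\sigma_{EW}^2)$, so the theorem has the following consequence, in which $\Phi$ is the standard normal distribution function and $z_{\alpha/2}:=\Phi^{-1}(1-\alpha/2)$.

\begin{corollary}\label{cor:size}
For every $x>0$, $\ \sup_{P\in\mathcal P_0}\lim_{n\to\infty}P(|t_{EW}|>x)=2\Phi(-x/c_k)$. Hence the test that rejects when $|t_{EW}|>x$ has asymptotic level $\alpha$ at every $P\in\mathcal P_0$ if and only if $x\ge c_kz_{\alpha/2}$.
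\end{corollary}

Table \ref{tab:size} gives the numbers. They are worst cases, meant for a reader who sees only $t_{EW}$. With access to the data, the standard errors of CW will usually give a much more powerful test.

\begin{table}[t]\centering
\begin{tabular}{lccc}
\toprule
 & $\sup\sigma/\sigma_{EW}$ & worst rejection rate & valid critical value\\
\midrule
one rank, no controls & $3$ & $0.51$ & $5.88$\\
one rank, controls & $2+\sqrt2$ & $0.57$ & $6.69$\\
two ranks, controls & $3+2\sqrt2$ & $0.74$ & $11.42$\\
\bottomrule
\end{tabular}
\caption{The robust $t$-test of $\rho=0$ with mid-ranks at the nominal level 5\%. The last column is the smallest valid critical value, rounded. The first row follows from Theorem \ref{thm:ties}.}
\label{tab:size}
\end{table}

\begin{remark}[the role of Assumption \ref{as:lin}]
When $\rho=0$, the proof uses only $E[\nu\mid W]=0$ for a rank-level regression, and only $E[e\mid W]=0$ for a level-rank regression. The constant $2+\sqrt2$ therefore applies to a regression of a ranked outcome on a treatment that is independent of the controls, whatever their functional form.

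Some such condition is needed. Let $W_1,W_2$ be independent Bernoulli$(1/2)$ variables, and regress the mid-rank of $Y=W_1+2W_2$ on $X=W_1W_2$ and $W=(1,W_1,W_2)'$. Then $e=0$, so $\rho=\sigma_{EW}=0$. But $|\nu|=1/4$ and $|H_Y[\nu]|=1/32$, so $\sigma=1/2$. In particular, no bound holds for all difference-in-differences designs with a ranked outcome. \QEDA
\end{remark}

\begin{remark}[other specifications]
In the regression with subpopulations in Section 4.1 of CW, ranks are computed nationally and the slope is estimated within region $g$. The variance is then given by \eqref{eq:psi} with $e$ and $\nu$ multiplied by the indicator of region $g$. If Assumption \ref{as:lin} holds within the region, the proof of \eqref{eq:main} applies unchanged. Our results do not cover clustered standard errors. \QEDA
\end{remark}

\subsection{The Treatment of Ties}

We now allow point masses for every $\omega$. Let
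\[
\kappa:=\frac1{2\sqrt{\omega(1-\omega)}}\in[1,\infty].
\]

\begin{theorem}\label{thm:ties}
Consider distributions that satisfy Assumptions \ref{as:reg} and \ref{as:lin}. Suprema are over those with $\rho=0$ and $\sigma_{EW}>0$.
\begin{enumerate}
\item[(i)] If $0<\omega<1$, then \eqref{eq:main} holds with $1+k(1+\sqrt{1+\kappa^2})$ in place of $c_k$.
\item[(ii)] If $0<\omega<1$, $W=1$ and $\rho=0$, then $|\sigma-(1+k)\sigma_{EW}|\le k\kappa\,\sigma_{EW}$.
\item[(iii)] If $k=1$ and $W=1$, then $\sup\sigma/\sigma_{EW}=2+\kappa$ for every $\omega\in[0,1]$. If the ranked variable is required to be continuously distributed, the supremum is $3$.
\item[(iv)] If $k=2$, $\omega\in\{0,1\}$ and $W$ ranges over sets of group dummies, then $\sup\sigma/\sigma_{EW}=\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}[a reason to use mid-ranks]
Remark 3 in CW asks how $\omega$ should be chosen. The lower bound in Theorem \ref{thm:main} uses continuous distributions, so it holds for every $\omega$. Mid-ranks therefore minimize the worst-case distortion in all three types of regression, and in the setting of part (iii) they are the only minimizer. With the smallest or the largest rank, no finite critical value makes the robust $t$-test valid. \QEDA
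\end{remark}

\begin{remark}[direction of the error]
CW show that the EW variance can err in either direction. With mid-ranks, no controls and $\rho=0$, however, part (ii) gives
\[
\sigma_{EW}\le\sigma\le(1+2k)\,\sigma_{EW}.
\]
So without controls the limiting null rejection rate of the robust $t$-test is never below its nominal level. We do not claim that the upper bound here is sharp for $k=2$, or that part (i) is sharp for $\omega\neq1/2$. \QEDA
\end{remark}

\section{Finite Samples and Many Fixed Effects}\label{sec:finite}

In this section, $\omega=1/2$ and the controls are dummies for the values of a group label $G$. The empirical distribution of any sample then satisfies Assumption \ref{as:lin}. Its ranks differ from the sample ranks by a constant, which the dummies absorb. Evaluating $\rho$, $\sigma_{EW}$, $\sigma$ and $K$ at the empirical distribution gives $\hat\rho$, $\hat\sigma_{EW}$, the plug-in estimator $\hat\sigma$ of CW, and the sample kurtosis $\hat K$ of the demeaned regressor. Dividing \eqref{eq:main} by $\sqrt n|\hat\rho|$ yields an inequality that involves no sampling assumption.

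\begin{corollary}
Let $t:=\sqrt n\hat\rho/\hat\sigma$ be the corrected $t$-statistic. In every data set in which $\hat\rho$ is defined and non-zero,
\[
\frac1{|t|}\le\frac{c_k}{|t_{EW}|}+(c_k-1)\sqrt{\hat K/n}.
\]
\end{corollary}

The theory in CW keeps the number of groups fixed. The next result shows that $c_k$ also controls the exact sampling variance, for any number and sizes of groups. Let $\hat e_i$ and $\hat\nu_i$ be the outcome and the regressor, ranked where applicable, minus their sample group means. Let $n_i$ be the size of the group of observation $i$. Put $w_i:=n_i/(n_i-1)$ if $n_i\ge2$ and $w_i:=1$ otherwise, and define
\[
S:=\sum_{i=1}^n\hat e_i\hat\nu_i,\qquad \hat\Omega:=\sum_{i=1}^nw_i^2\hat e_i^2\hat\nu_i^2 .
\]
Here $S$ is the numerator of $\hat\rho$, and $\hat\Omega$ is its conventional robust variance estimator, with the null imposed and the HC3 leverage adjustment.

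\begin{theorem}\label{thm:finite}
Let $(X_i,Y_i,G_i)$, $i=1,\dots,n$, be independent but not necessarily identically distributed. Suppose that a variable that is not ranked takes values in $[0,1]$.
\begin{enumerate}
\item[(i)] For every $n$,
\[
Var(S)^{1/2}\le c_k\,E[\hat\Omega]^{1/2}+3/\sqrt n,
\]
and $c_k$ cannot be replaced by a smaller constant.
\item[(ii)] Let the group labels be non-random, and let them and the distributions vary arbitrarily with $n$. If $E[S]=o(\sqrt n)$ and $\liminf_n E[\hat\Omega]/n>0$, then
\[
\limsup_{n\to\infty}P\big(|S|>c_kz_{\alpha/2}\hat\Omega^{1/2}\big)\le\alpha .
\]
\end{enumerate}
\end{theorem}

The condition on $E[S]$ is the null hypothesis. The proof shows that $E[S]$ changes by $O(1)$ if sample ranks are replaced by ranks in the pooled population. The condition thus holds when the expected within-group covariance, computed with population ranks, is zero. Groups may be as small as pairs of siblings.

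\appendix

\section{Proof of the Main Result}\label{app:main}

The proof uses Lemmas \ref{lem:max}--\ref{lem:reduce}, which are stated and proved after it.

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Let $\lambda:=1+\sqrt2$. If $Y$ is ranked, apply Lemma \ref{lem:max}(a) with $\kappa=1$, $Z=\nu$ and $M=Y^*-e$, which is a function of $W$. This gives
\[
\|H_Y[\nu]\|\le\lambda\|e\nu\|\le\lambda\big(\|\varepsilon\nu\|+|\rho|\,\|\nu^2\|\big).
\]
If $X$ is ranked, the same lemma with $X$ in place of $Y$, $Z=\varepsilon-\rho\nu$ and $M=X^*-\nu$ gives the same final bound for $\|H_X[\varepsilon-\rho\nu]\|$. Hence $\|\psi\|\le(1+k\lambda)\|\varepsilon\nu\|+k\lambda|\rho|\,\|\nu^2\|$. Dividing by $E[\nu^2]$ proves \eqref{eq:main}.

(ii) The upper bound follows from (i). For the lower bound, fix $\eta\in(0,1)$ and take $\mu,u,a,v,b$ from Lemma \ref{lem:design}. For small $\delta>0$, let $\mu_\delta:=(1-\eta)\delta\mu$. We build the law of $(X,Y,G)$, where $G=(G_1,G_2)$, as a sum of four measures. In the first three, $G=(\delta a,\delta b)$, and $\tau$ denotes an independent uniform variable on $[0,1]$.
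\begin{enumerate}
\item Under $\mu_\delta$, set $X=\delta u$ and $Y=\delta v$.
\item Under $8\delta|u-a|\,\mu_\delta$, set $X=\delta a-\mathrm{sign}(u-a)\,\tau/4$ and $Y=\delta b$.
\item Under $8\delta|v-b|\,\mu_\delta$, set $X=\delta a$ and $Y=\delta b-\mathrm{sign}(v-b)\,\tau/4$.
\end{enumerate}
The marginal densities of $X$ and $Y$ are at most $1-\eta$ in the first part and are $O(\delta)$, uniformly, in the other two. So for small $\delta$ the sum of the three parts has both marginals below Lebesgue measure on $[-1/2,1/2]$. The two deficits have the same total mass.
\begin{enumerate}
\item[4.] Under any coupling of the two deficits, set $G=(X,Y)$.
\end{enumerate}
The result is a probability distribution in which $X$ and $Y$ are uniform on $[-1/2,1/2]$. Ranking them therefore only adds $1/2$.

We claim that $E[(X,Y)\mid G]=G$. For bounded $\phi$, part 1 contributes $\int\delta(u-a)\phi(G)\,d\mu_\delta$ to $E[(X-G_1)\phi(G)]$. Part 2 contributes the negative of this, since $E[\tau/4]=1/8$. Parts 3 and 4 contribute zero. The argument for $Y$ is the same. Thus the residuals given $G$ are $\nu=X-G_1$ and $e=Y-G_2$.

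In parts 2--4, one of these residuals vanishes. So $e\nu$ equals $\delta^2\xi_0$ in part 1 and zero elsewhere. For the same reason, only part 1 contributes to the right side of
\[
E[\nu\ind\{y\le Y\}]=E\big[\nu\,(\ind\{y\le Y\}-\ind\{y\le G_2\})\big].
\]
It follows that $H_Y[\nu]=(1-\eta)\delta^2h_v(v)$ in part 1, and likewise $H_X[e]=(1-\eta)\delta^2h_u(u)$. By Lemma \ref{lem:design},
\[
\frac{\|e\nu+d_YH_Y[\nu]+d_XH_X[e]\|}{\|e\nu\|}\ge\sqrt{1-\eta}\,\big(1+k(1-\eta)(\lambda-\eta)\big).
\]
Apply Lemma \ref{lem:reduce} and let $\eta\to0$.
\end{proof}

\begin{lemma}\label{lem:max}
Let $Y,Z,M$ be random variables with $E[Z^2]<\infty$ and $E[Z\mid M]=0$. Put $R:=R_Y(Y)$ and $\xi:=Z(R-M)$. Suppose that $0<\omega<1$, or that $Y$ is continuously distributed, in which case $\kappa$ may be replaced by $1$. Then
\begin{enumerate}
\item[(a)] $\|H_Y[Z]\|\le(1+\sqrt{1+\kappa^2})\,\|\xi\|$;
\item[(b)] if $M$ is constant, $\|H_Y[Z]-\xi\|\le\kappa\|\xi\|$.
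\end{enumerate}
\end{lemma}

\begin{proof}
For a function $g$ on $\mathbb R$ and $s\neq t$, let $\bar g(s,t):=(t-s)^{-1}\int_s^tg$.

\textbf{Step 1: duality.} Let $Q$ be the quantile function of $Y$. Each atom of $Y$ corresponds to an interval $J=(t_0,t_1)$ on which $Q$ is constant, and the rank of the atom is $r:=(1-\omega)t_0+\omega t_1$. For almost every $t\in(0,1)$ outside these intervals, $R_Y(Q(t))=t$.

Given a bounded measurable $f$, let $g:=f\circ Q$ on $(0,1)$ and $g:=0$ elsewhere, and put $\Gamma(t):=\int_0^tg$. Since $\Gamma$ is affine on each $J$, we have $E[f(Y)I(Y,y)]=\Gamma(R_Y(y))$ for all $y$. Fubini's theorem and $E[Z\,\Gamma(M)]=0$ now give
\begin{equation}\label{eq:dual}
E\big[f(Y)H_Y[Z]\big]=E\big[Z(\Gamma(R)-\Gamma(M))\big]=E\big[\xi\,\bar g(M,R)\big].
\end{equation}
On the event $R=M$ we have $\xi=0$, and there we read $\bar g(M,R)$ as $f(Y)$.

\textbf{Step 2: a single atom.} Let $\gamma$ be the value of $g$ on $J$. If $s\in[t_0,t_1]$, then $\bar g(s,t)=\gamma$ for $t\in J$. Otherwise $\bar g(s,t)-\gamma=\beta/|t-s|$ for $t\in J$, where $\beta$ does not depend on $t$. The mean of $\beta^2/(t-s)^2$ over $J$ is $\beta^2/(|t_0-s||t_1-s|)$, and
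\[
(r-s)^2=\big((1-\omega)|t_0-s|+\omega|t_1-s|\big)^2\ge\kappa^{-2}\,|t_0-s||t_1-s| .
\]
If $r$ is at least as far from $s$ as the midpoint of $J$ is, then this inequality holds with $1$ in place of $\kappa$. Therefore, for every $s\ne r$,
\begin{equation}\label{eq:atom}
|J|\,(\bar g(s,r)-\gamma)^2\le\kappa_\pm^2\int_J(\bar g(s,t)-\gamma)^2dt,
\end{equation}
where $\kappa_-$ applies if $s<r$ and $\kappa_+$ applies if $s>r$. Here $(\kappa_-,\kappa_+)=(\kappa,1)$ if $\omega\le1/2$, and $(\kappa_-,\kappa_+)=(1,\kappa)$ otherwise.

\textbf{Step 3: proof of (a).} First let $f\ge0$. Define the one-sided maximal functions $g_-(t):=\sup_{s<t}\bar g(s,t)$ and $g_+(t):=\sup_{s>t}\bar g(s,t)$. They are bounded and $O(1/|t|)$ at infinity. The identity of \citet{Riesz} states that, for integrable $g\geq 0$ and every $x>0$,
\[
x\,\big|\{g_\pm>x\}\big|=\int_{\{g_\pm>x\}}g .
\]
Integrating over $x$ gives $\int g_\pm^2=2\int gg_\pm$, that is, $\int(g_\pm-g)^2=\int g^2=\|f(Y)\|^2$.

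Let $D_\pm:=\max\{g_\pm(R)-f(Y),0\}$. If $\bar g(s,r)>\gamma$ in Step 2, then $0<\bar g(s,t)-\gamma\le g_\pm(t)-\gamma$ throughout $J$. Taking the supremum over such $s$ in \eqref{eq:atom} shows that the atom contributes at most $\kappa_\pm^2\int_J(g_\pm-g)^2$ to $E[D_\pm^2]$. The non-atomic part contributes at most the integral of $(g_\pm-g)^2$ over the rest of $(0,1)$. Thus $\|D_\pm\|\le\kappa_\pm\|f(Y)\|$. Since
\[
0\le\bar g(M,R)\le f(Y)+(D_-^2+D_+^2)^{1/2},
\]
we obtain $\|\bar g(M,R)\|\le(1+\sqrt{1+\kappa^2})\|f(Y)\|$. This extends to signed $f$ by comparison with $|f|$. Now take $f(Y)=H_Y[Z]$, which is bounded, and apply the Cauchy--Schwarz inequality in \eqref{eq:dual}.

\textbf{Step 4: proof of (b).} Let $f$ have arbitrary sign. The function $t\mapsto(t-M)\bar g(M,t)^2$ is Lipschitz, vanishes at $\pm\infty$, and has derivative $g(t)^2-(\bar g(M,t)-g(t))^2$. Hence $\int(\bar g(M,t)-g(t))^2dt=\int g^2$, which is the isometry of \citet{BHS}. By \eqref{eq:atom} with $s=M$, we get $\|\bar g(M,R)-f(Y)\|\le\kappa\|f(Y)\|$. Put $\xi_Y:=E[\xi\mid Y]$. By \eqref{eq:dual},
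\[
E\big[f(Y)(H_Y[Z]-\xi_Y)\big]=E\big[\xi_Y(\bar g(M,R)-f(Y))\big]\le\kappa\|\xi_Y\|\,\|f(Y)\|
\]
for every bounded $f$. So $\|H_Y[Z]-\xi_Y\|\le\kappa\|\xi_Y\|$. By orthogonality and $\kappa\ge1$,
\[
\|H_Y[Z]-\xi\|^2\le\kappa^2\|\xi_Y\|^2+\|\xi-\xi_Y\|^2\le\kappa^2\|\xi\|^2 .\qedhere
\]
\end{proof}

The next lemma provides the extremal configuration. To come close to equality in Lemma \ref{lem:max}(a), we want the score $e\nu$ to be proportional to $|e|^{-1/2}$ along the ranks of $Y$, and to $|\nu|^{-1/2}$ along the ranks of $X$. We meet both requirements by splitting each axis into many blocks, each with its own constant of proportionality.

\begin{lemma}\label{lem:design}
For every $\eta\in(0,1)$, there are a finite non-zero measure $\mu$ and bounded functions $u,a,v,b$ with the following properties. The images of $\mu$ under $u$ and $v$ have densities at most one, and its images under $a$ and $b$ have bounded densities. The function $\xi_0:=(u-a)(v-b)$ is positive. Finally, with
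\begin{align*}
h_v(y)&:=\int(u-a)\big(\ind\{y\le v\}-\ind\{y\le b\}\big)d\mu,\\
h_u(x)&:=\int(v-b)\big(\ind\{x\le u\}-\ind\{x\le a\}\big)d\mu,
\end{align*}
both $h_v(v)$ and $h_u(u)$ are at least $(1+\sqrt2-\eta)\xi_0$ on a set that carries at least a fraction $1-\eta$ of $\int\xi_0^2d\mu$.
\end{lemma}

\begin{proof}
Let $\theta:=\sqrt2-1$, and let $L$ and $N$ be large. On the set $\{(s,t):st>0,\ 1\le|s|,|t|\le L\}$, take $d\mu:=2N|st|^{-3}ds\,dt$ and
\begin{align*}
\zeta&:=Ns^{-2}|t|^{-3}, & v&:=3L\lfloor\zeta\rfloor+t, & b&:=3L\lfloor\zeta\rfloor-\theta^2t,\\
\chi&:=Nt^{-2}|s|^{-3}, & u&:=3L\lfloor\chi\rfloor+s, & a&:=3L\lfloor\chi\rfloor-\theta^2s .
\end{align*}
The map $(s,t)\mapsto(\zeta,t)$ is one-to-one and carries $\mu$ to Lebesgue measure on its range. Different values of $\lfloor\zeta\rfloor$ place $v$ and $b$ in disjoint blocks $3L\lfloor\zeta\rfloor+[-L,L]$. So the density of $v$ is at most $1$, and that of $b$ is at most $\theta^{-2}$. The same holds for $u$ and $a$. Also, $\xi_0=(1+\theta^2)^2st>0$.

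Fix $A>\theta^{-2}$ and a point $(s,t)$ with $A^{3/2}<|s|,|t|<L/A$. The integrand that defines $h_v$ is non-negative, because $u-a$ and $v-b$ have the same sign. For $y=v(s,t)$, it equals $(1+\theta^2)|s'|$ at every point $(s',t')$ such that $\lfloor\zeta'\rfloor=\lfloor\zeta\rfloor$ and either $t'/t>1$ or $t'/t<-\theta^{-2}$. At such a point,
\[
|s'|=|s|\,|t'/t|^{-3/2}(\zeta/\zeta')^{1/2},
\]
and $\zeta/\zeta'\to1$ uniformly as $N\to\infty$. This formula also shows that, for large $N$, the range of the map contains every $(\zeta',t')$ with $\lfloor\zeta'\rfloor=\lfloor\zeta\rfloor$ and $1\le|t'/t|\le A$. Integrating in the coordinates $(\zeta',t')$ gives
\[
\liminf_{N\to\infty}\frac{h_v(v)}{\xi_0}\ge\frac1{1+\theta^2}\left(\int_1^Ax^{-3/2}dx+\int_{\theta^{-2}}^Ax^{-3/2}dx\right)
=\frac{2+2\theta-4A^{-1/2}}{1+\theta^2}.
\]
By symmetry, the same bound holds for $h_u(u)/\xi_0$. Since $(2+2\theta)/(1+\theta^2)=1+\sqrt2$, the bound exceeds $1+\sqrt2-\eta$ for large $A$.

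Under the probability measure proportional to $\xi_0^2\mu$, which does not depend on $N$, the variables $\log|s|$ and $\log|t|$ are uniform on $[0,\log L]$. The points considered above thus have probability tending to one as $L\to\infty$. It remains to choose first $A$, then $L$, and then $N$ large.
\end{proof}

\begin{lemma}\label{lem:reduce}
Let $X$ and $Y$ be bounded, let $X$ be continuously distributed, and let $G$ be any random vector. Put $e:=Y^*-E[Y^*\mid G]$ and $\nu:=X^*-E[X^*\mid G]$, and suppose that $\|e\nu\|>0$. Then
\[
\|e\nu+d_YH_Y[\nu]+d_XH_X[e]\|\,/\,\|e\nu\|
\]
is a limit of values of $\sigma/\sigma_{EW}$ in regressions of the same type with bounded variables, finitely many group dummies, $\rho=0$ and $\sigma_{EW}>0$. In these regressions $X$ is continuously distributed, and so is $Y$ if it was originally.
\end{lemma}

\begin{proof}
Approximate the $\sigma$-field of $G$ by increasing finite partitions. By martingale convergence, the residuals converge almost surely and boundedly, so the displayed ratio converges. We may therefore assume that $G$ takes finitely many values.

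Let $B$ exceed the bounds on $|X|$ and $|Y|$, and let $T$ be an independent symmetric random sign. Define
\[
X':=T(X+B),\qquad Y':=Y+TB,\qquad G':=(G,T).
\]
Each of $X'$ and $Y'$ has separated ranges for the two values of $T$. The new residuals are $e'=2^{-d_Y}e$ and $\nu'=2^{-d_X}T\nu$, so the new coefficient is zero. In the expectations that define $H_{Y'}[\nu']$ and $H_{X'}[e']$, the half of the population with the opposite sign contributes nothing, because on that half $I$ is constant and the residuals have mean zero. Using also $I(-x,-X)=1-I(x,X)$ almost surely, we find
\[
H_{Y'}[\nu']=2^{-1-d_X}\,TH_Y[\nu],\qquad H_{X'}[e']=2^{-1-d_Y}\,TH_X[e].
\]
Hence $\psi'=2^{-k}T(e\nu+d_YH_Y[\nu]+d_XH_X[e])$ and $e'\nu'=2^{-k}Te\nu$, which gives the claim.
\end{proof}

\section{Additional Proofs}

\begin{proof}[Proof of Lemma \ref{lem:false}]
Let $X$ be uniform on $[0,1]$ and let $\mathcal E:=\{1/2\le X\le1/2+\delta\}$. Set $Y=X$ if $X<1/2$, $Y=X+1/2-\delta$ on $\mathcal E$, and $Y=X-\delta$ otherwise. Then $Y$ is uniform, $\nu=X-1/2$, and $1-\rho=6E[(Y-X)^2]=O(\delta)$. Off $\mathcal E$ we have $\varepsilon=Y-X+(1-\rho)\nu=O(\delta)$, and on $\mathcal E$ we have $|\nu|\le\delta$. So $\varepsilon\nu=O(\delta)$ everywhere and $\sigma_{EW}^2=O(\delta^2)$.

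On $\mathcal E$ we have $Y\ge1-\delta$, so $|H_Y[\nu]|\le\delta$. Moreover, $|H_X[\varepsilon]|\le E|\varepsilon|=O(\delta)$ and $H_X[\nu]=X(1-X)/2$. Thus $\psi=-1/8+O(\delta)$ on $\mathcal E$, and $\sigma^2=144E[\psi^2]\ge(9/4+o(1))\delta$.

For the second claim, Lemmas 1 and 3 in CW give $\sigma^2\le C'(1-\rho^2)$ for a universal $C'$. Replacing $Y$ by $-Y$ if necessary, assume $\rho\ge0$. Let
\[
U:=2R_X(X)-1,\quad V:=2R_Y(Y)-1,\quad D:=V-U,\quad \Delta:=1-\rho,
\]
and let $s:=\|(V-\rho U)U\|=\sigma_{EW}/3\le1$. It suffices to show that $s$ is at least a constant multiple of $\Delta$. We have $E[D^2]=2\Delta/3$ and $E[D^2U^2]\le2s^2+2\Delta^2/5$. Since $E[V^4]=E[U^4]$,
\[
-4E[DU^3]=E[D^2(V^2+2UV+3U^2)]\le\tfrac{11}{10}E[D^2]+13E[D^2U^2].
\]
Therefore
\[
s\ge E[(V-\rho U)U^3]=E[DU^3]+\frac\Delta5\ge\frac\Delta{60}-\frac{13}2s^2-\frac{13}{10}\Delta^2 .
\]
If $\Delta\le1/200$, this gives $\frac{15}2s\ge\Delta/100$. Otherwise, splitting according to whether $|U|\le x$, we have $1/600\le E[(V-\rho U)^2]\le4x+s^2/x^2$ for every $x>0$. Taking $x=1/4800$ bounds $s$ away from zero.
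\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ties}]
(i) Repeat the proof of Theorem \ref{thm:main}(i) with $\lambda=1+\sqrt{1+\kappa^2}$.

(ii) By Lemma \ref{lem:max}(b), each of the $k$ correction terms in $\psi$ is within $\kappa\|e\nu\|$ of $e\nu$. So $\|\psi-(1+k)e\nu\|\le k\kappa\|e\nu\|$.

(iii) The upper bounds follow from (ii), since $\omega$ is irrelevant for a continuous variable. When $\rho=0$, exchanging $X$ and $Y$ leaves $\sigma/\sigma_{EW}$ unchanged, and so does replacing $(Y,\omega)$ by $(-Y,1-\omega)$ in a rank-level regression. For the lower bound we may thus consider a rank-level regression with $\omega\le1/2$.

Fix $q>1$ and an integer $L\geq2$, and let $\delta$ be small. Put
\[
p_j:=\delta q^j(q-1)\quad(0\le j<L),\qquad m:=\tfrac12+(\omega-\tfrac12)\sum_jp_j^2 .
\]
Obtain $Y$ from a uniform variable on $(0,1)$ by collapsing each interval $[m+\delta q^j,m+\delta q^{j+1})$ to its left endpoint. Then $E[R_Y(Y)]=m$. On the $j$th atom, which has mass $p_j$, the residual $e$ equals $e_j:=\delta q^j(1+\omega(q-1))$.

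Let $X_0:=q^{-j/2}/e_j$ on the $j$th atom, $X_0:=-B/\delta^2$ on $\{m-\delta^2<Y<m\}$, and $X_0:=0$ elsewhere. Here $B:=\sum_jp_jq^{-j/2}/e_j$ does not depend on $\delta$, and $E[X_0]=0$. Each atom contributes $\delta(q-1)$ to $\|eX_0\|^2$, and the rest contributes $O(\delta^2)$. On the $j$th atom,
\[
\frac{H_Y[X_0]}{eX_0}=\frac{q-1}{1+\omega(q-1)}\left(\omega+\sum_{l=1}^{L-1-j}q^{-l/2}\right).
\]
Take as the regressor $X:=X_0-eE[eX_0]/E[e^2]$, so that $\nu=X$ and $\rho=0$. Since $E[eX_0]=O(\delta)$, replacing $X_0$ by $X$ changes $eX_0$ and $H_Y[X_0]$ by $O(\delta)$ uniformly. This is negligible compared with $\|eX_0\|$, which is of order $\sqrt\delta$. Letting $\delta\to0$ and then $L\to\infty$, we get
\[
\sup\frac\sigma{\sigma_{EW}}\ge1+\frac{q-1}{1+\omega(q-1)}\left(\omega+\frac1{\sqrt q-1}\right).
\]
If $0<\omega<1/2$, take $q=(1-\omega)/\omega$. The right side is then $2+(1+q)/(2\sqrt q)=2+\kappa$. If $\omega=1/2$, it tends to $3$ as $q\to1$. If $\omega=0$, it equals $2+\sqrt q$, which is unbounded.

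For the continuous case, let $Y$ be uniform and $m=1/2$. In place of the atoms, set $X_0:=\sqrt\delta\,e^{-3/2}$ on $\{\delta<e<L\delta\}$, and take $B=2(1-L^{-1/2})$. On this set $(eX_0)^2=\delta/e$ and $H_Y[X_0]/(eX_0)=2-2\sqrt{e/(L\delta)}$. The same limits give the lower bound $3$.

(iv) Take a rank-level example from (iii) with ratio $\sigma/\sigma_{EW}=\Lambda$, and call its regressor $D$. It is bounded and has mean zero. Let $G$ be an independent uniform variable on $[0,1]$, and set $X:=G+\eta D$. The distribution function of $X$ is $1$-Lipschitz and equals the identity on $[0,1]$, except within $O(\eta)$ of the endpoints. Hence $\nu:=R_X(X)-E[R_X(X)\mid G]$ is $O(\eta)$ and equals $\eta D$ with probability $1-O(\eta)$, while $e$ is unchanged. It follows that $\|e\nu+H_Y[\nu]\|/\|e\nu\|\to\Lambda$ as $\eta\to0$. Since $X$ is continuously distributed, Lemma \ref{lem:max}(a) gives $\|H_X[e]\|\le(1+\sqrt2)\|e\nu\|$. By Lemma \ref{lem:reduce}, the supremum is at least $\Lambda-1-\sqrt2$, and $\Lambda$ can be arbitrarily large.
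\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
We use the Efron--Stein inequality \citep[Theorem 3.1]{BLM}: if $S$ is a square-integrable function of independent observations and $S_i$ does not depend on observation $i$, then $Var(S)\le\sum_iE[(S-S_i)^2]$.

(i) For $x,y\in\mathbb R^n$, let $B(x,y):=\sum_j\tilde x_j\tilde y_j$, where a tilde denotes the deviation from the group mean. Let $B_i$ be the same bilinear form for the sample without observation $i$. The updating formula for a covariance gives
\begin{equation}\label{eq:update}
B(x,y)-B_i(x,y)=w_i\tilde x_i\tilde y_i .
\end{equation}
Moreover, $w_i\tilde x_i$ is $x_i$ minus the mean of the other members of its group, or zero if there are none.

Now let $x$ and $y$ be the regressor and outcome vectors, so that $S=B(x,y)$. Define $a^i,b^i\in[0,1]^n$ by $a^i_j:=d_XI(X_i,X_j)$ and $b^i_j:=d_YI(Y_i,Y_j)$. Then $S_i:=B_i(x-a^i/n,\,y-b^i/n)$ does not depend on observation $i$. Expanding and using \eqref{eq:update} three times,
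\[
S-S_i=w_i\hat e_i\hat\nu_i+\frac{B(x,b^i)}n+\frac{B(a^i,y)}n+r_i,
\]
where
\[
|r_i|\le\frac{|\hat\nu_i|+|\hat e_i|}n+\frac{|B_i(a^i,b^i)|}{n^2}\le\frac3n .
\]
The two middle terms are the values at observation $i$ of $d_YH_Y[\hat\nu]$ and $d_XH_X[\hat e]$, computed under the empirical distribution. Lemma \ref{lem:max}(a), applied to that distribution, and $w_i\ge1$ give
\[
\Big(\sum_i(S-S_i)^2\Big)^{1/2}\le c_k\hat\Omega^{1/2}+3/\sqrt n .
\]
The bound follows from the Efron--Stein and Minkowski inequalities.

For sharpness, sample i.i.d.\ from the bounded distributions in Theorem \ref{thm:main}(ii), rescaled to $[0,1]$. Then $S/\sqrt n\to_DN(0,\|\psi\|^2)$, so $\liminf_n Var(S)/n\ge\|\psi\|^2$. By bounded convergence, $E[\hat\Omega]/n\to\|e\nu\|^2$. The ratio $\|\psi\|/\|e\nu\|$ can be arbitrarily close to $c_k$.

(ii) Let $O_i:=(X_i,Y_i)$. Write each within-group sum of products in terms of pairwise differences, and each rank as an average. This gives
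\begin{equation}\label{eq:four}
S=\sum_{i<j:\,G_i=G_j}\ \sum_{l,m=1}^n\frac{\phi(O_i,O_j,O_l,O_m)}{n_in^2},\qquad|\phi|\le1 .
\end{equation}
For $k=2$, $\phi=(I(X_l,X_i)-I(X_l,X_j))(I(Y_m,Y_i)-I(Y_m,Y_j))$. For a variable that is not ranked, the corresponding factor is the difference in levels. The terms with a repeated index have total weight $O(1)$, which proves the comment after the theorem.

The terms in \eqref{eq:four} that involve a given index have total weight at most $2$. If $\pi_{ij}$ is the total weight of the terms that involve both $i$ and $j$, then $\sum_{j\ne i}\pi_{ij}\le6$. The martingale differences
\[
\Delta_j:=E[S\mid O_1,\dots,O_j]-E[S\mid O_1,\dots,O_{j-1}]
\]
therefore satisfy $|\Delta_j|\le4$, and changing $O_i$ for $i<j$ changes $\Delta_j$ by at most $4\pi_{ij}$. So changing one observation changes $C_n:=\sum_jE[\Delta_j^2\mid O_1,\dots,O_{j-1}]$ by $O(1)$. It also changes $\hat\Omega$ by $O(1)$, because changing $O_i$ moves $\hat e_j$ and $\hat\nu_j$ by $O(\ind\{j=i\}+\ind\{G_j=G_i\}/n_i+1/n)$. By the Efron--Stein inequality,
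\[
C_n=Var(S)+O_P(\sqrt n),\qquad \hat\Omega=E[\hat\Omega]+O_P(\sqrt n).
\]

Every subsequence has a further subsequence along which $Var(S)/n\to s^2$ and $E[\hat\Omega]/n\to v^2>0$, and $s\le c_kv$ by (i). The increments are bounded and $C_n/n\to_Ps^2$. So the martingale central limit theorem \citep[Corollary 3.1]{HH} and $E[S]=o(\sqrt n)$ give $S/\sqrt n\to_DN(0,s^2)$. Hence $S/\hat\Omega^{1/2}\to_DN(0,s^2/v^2)$ along this subsequence, and the limiting rejection probability is at most $\alpha$.
\end{proof}

\end{document}
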